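\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\whp}{1-O\left(\exp\left(-Cn^{1-2\kappa}\right)\right)}

\begin{document}

\title{\LARGE A Short Proof of Sure Screening for\\ Elliptical Copula Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Feature screening is a common first step in regression with far more covariates than observations. For the Elliptical Copula Regression (ECR) model, He, Zhang, Ji and Zhang rank the covariates by canonical correlations estimated through Kendall's tau. Their main result is that, outside an event of exponentially small probability, this ranking retains every important variable while bringing the dimension below the sample size. We give a short proof under the same assumptions and with the same probability bound. A canonical correlation is a maximum of ordinary correlations, so we bound the error in each of these and never perturb an inverse matrix. The sure screening theorem then takes one line, and the bound on the model size takes one more display. The only probability inequalities used are Hoeffding's inequality and one union bound. The same event also yields exact recovery and covers the iterative procedure.

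\vspace{1em}
\noindent\textbf{Keywords:} Canonical correlation; Elliptical copula; Kendall's tau; Sure screening.

\section{Introduction}

In genomics, finance and other fields, the covariates can outnumber the observations by orders of magnitude, and it is usual to discard most of them by a cheap ranking before fitting a sparse model. Such a ranking has the sure screening property if it keeps all important variables with probability tending to one. Fan and Lv \cite{FanLv} introduced this notion and established it for marginal Pearson correlations. Fan and Song \cite{FanSong} treated generalized linear models, combining uniform convergence of the marginal scores with a count of the large population scores. Li et al.\ \cite{Li} obtained results of the same kind for marginal Kendall's tau, and Xie, Shi and Song \cite{Xie} did so for transelliptical graphical models. Kong et al.\ \cite{Kong} moved beyond marginal scores by ranking the canonical correlations between the response and sets of $k$ covariates. He, Zhang, Ji and Zhang \cite{He} introduced the ECR model and a rank-based version of that procedure. A related rank-based method for multivariate responses is studied in \cite{HeZhouZou}.

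This paper simplifies both halves of the theory in \cite{He}. The first half concerns retaining the important variables. The proof of Theorem 3.1 in \cite{He} passes from a canonical correlation to one marginal correlation and back. The proof of Theorem 3.2 starts again, with determinants, adjugate matrices and an auxiliary statistic that mixes sample and population quantities. We replace both arguments by one inequality between real numbers, (\ref{eq:ratio}) below. The second half concerns the size of the model. The proof of Theorem 3.4 in \cite{He} needs a further tail bound, for the sum of all $p$ squared scores, and then an iteration. For these two steps it refers to \cite{Kong} and \cite{FanLv}. We need neither step, because once all scores are uniformly accurate the counting can be done in the population.

The individual ideas have earlier sources. The entrywise bound for the sine-transformed Kendall matrix is that of Liu et al.\ \cite{Liu}. B\"uhlmann et al.\ \cite[proof of Theorem 2.2]{Buhlmann} control Gaussian sample canonical correlations through the correlations of linear combinations. Counting in the population is the method of \cite[Theorem 5]{FanSong}, and \cite[Theorem 2]{Xie} applies it to single entries of the matrix used here. Our contribution is to show that a deterministic comparison of a few lines lets these ideas deliver all five theorems of \cite{He}.

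Our notation is as follows. For a vector $b$, the $\ell_1$ and Euclidean norms are $|b|_1$ and $|b|_2$. For a matrix $A$, $\|A\|_\infty$ is the largest absolute entry and, if $A$ is symmetric, $\lambda_{\max}(A)$ is the largest eigenvalue. The response carries the index $0$, and $d=p+1$. A $k$-set is a subset of $\{1,\ldots,p\}$ with $k$ elements.

Section 2 recalls the model and the procedure. Section 3 states the theorems, numbered as in the arXiv version of \cite{He}, to which all our comparisons refer. Section 4 discusses the argument and the range of admissible thresholds. The proofs are in the Appendix.

\section{Methodology}

\subsection{Elliptical Copula Regression Model}

\begin{definition}[ECR model, \cite{He}]
Let $\Sigma=(\Sigma_{jl})_{0\le j,l\le p}$ be a positive definite correlation matrix. The vector $Z=(Y,X_1,\ldots,X_p)^\top$ follows the ECR model if there are monotone functions $f_0,\ldots,f_p$ such that
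\[
\big(f_0(Y),f_1(X_1),\ldots,f_p(X_p)\big)^\top\overset{d}{=}\zeta\,\Sigma^{1/2}U
\qquad\text{and}\qquad
f_0(Y)=\sum_{j=1}^p\beta_jf_j(X_j)+\epsilon .
\]
Here $U$ is uniform on the unit sphere of $\RR^d$, and $\zeta>0$ is independent of $U$ with $\EE\zeta^2=d$.
\end{definition}

The important variables form the set $\cM_*=\{i:\beta_i\ne0\}$, of size $s$. We take every $f_j$ to be increasing. This loses nothing, since replacing $f_j$ by $-f_j$ does not change $\cM_*$ or any of the eigenvalues and canonical correlations below.

\subsection{Rank-Based Screening for ECR Model}

\subsubsection{Estimator of Correlation Matrix}

Given independent copies $Z_1,\ldots,Z_n$ of $Z$, put $\hat S_{jj}=1$ and, for $j\ne l$,
\[
\hat\tau_{jl}=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}\{(Z_{ij}-Z_{i'j})(Z_{il}-Z_{i'l})\},
\qquad
\hat S_{jl}=\sin\Big(\frac\pi2\hat\tau_{jl}\Big).
\]
Let $\tau_{jl}=\EE\hat\tau_{jl}$. We use two classical facts, both of which are also used in \cite{He}:
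\begin{equation}\label{eq:classical}
\Sigma_{jl}=\sin\Big(\frac\pi2\tau_{jl}\Big),
\qquad
\PP\big(|\hat\tau_{jl}-\tau_{jl}|\ge x\big)\le2\exp\big(-\lfloor n/2\rfloor x^2/2\big)\quad(x>0).
\end{equation}
The first is the formula for Kendall's tau of a continuous elliptical law \cite{Lindskog}. It applies because the $f_j$ almost surely preserve the ranks. The second is Hoeffding's inequality for a U-statistic of order two with kernel in $[-1,1]$ \cite[Section 5a]{Hoeffding63}.

\subsubsection{Estimator of Canonical Correlation}

Fix an integer $k\ge1$. For a $k$-set $J$, let $\Sigma_J$ and $\hat S_J$ be the $J\times J$ blocks of $\Sigma$ and $\hat S$, and let $\sigma_J=(\Sigma_{0j})_{j\in J}$ and $\hat\sigma_J=(\hat S_{0j})_{j\in J}$. The canonical correlation between $f_0(Y)$ and $\{f_j(X_j):j\in J\}$ and its estimator are
\[
\rho_J=\big(\sigma_J^\top\Sigma_J^{-1}\sigma_J\big)^{1/2},
\qquad
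\hat\rho_J=\big(\hat\sigma_J^\top\hat S_J^{-1}\hat\sigma_J\big)^{1/2}.
\]
When $\hat S_J$ is not positive definite, \cite{He} modifies it by a projection. Our results hold however $\hat\rho_J$ is defined in that case. By the Cauchy--Schwarz inequality, every positive definite matrix $A$ and every vector $w$ satisfy
\begin{equation}\label{eq:max}
\big(w^\top A^{-1}w\big)^{1/2}=\max_{b\ne0}\frac{w^\top b}{\sqrt{b^\top Ab}}.
\end{equation}

\subsubsection{Screening procedure}

Given a neighborhood radius $k_n$, let $\cI_i^n$ be the family of $k$-sets $J$ with $i\in J\subset[i-k_n,i+k_n]$. These families are all nonempty exactly when $k_n\ge k-1$, which we assume so that the scores are defined. Without changing the families, we may take $k_n$ to be an integer at most $p-1$, and equal to $0$ if $k=1$. The population and estimated scores of variable $i$ are
\[
\omega_i=\max_{J\in\cI_i^n}\rho_J,
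\qquad
\hat\omega_i=\max_{J\in\cI_i^n}\hat\rho_J .
\]
The procedure keeps either $\hat\cM_t=\{i:\hat\omega_i>t\}$ or the set $\cM^\gamma$ of the $\min(p,\lfloor\gamma n\rfloor)$ variables with the highest estimated scores. Ties may be broken in any way.

The iterative procedure has a shrinking factor $\delta\in(0,1)$. Round $r$ keeps the $\lfloor\delta^rp\rfloor$ survivors of the previous round that have the highest scores, and calls this set $\cM^r(\delta)$. It stops at the first round $R$ with $\lfloor\delta^Rp\rfloor<n$. The description in \cite{He} leaves open how the scores are updated, so we allow each of three versions:
\begin{itemize}
\item[(a)] the original scores are reused;
\item[(b)] the maximum is restricted to those $J\in\cI_i^n$ that consist of survivors, with score $0$ if there are none;
\item[(c)] the survivors are renumbered consecutively in their original order, and the scores are computed afresh.
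\end{itemize}

\section{Theoretical properties}

The assumptions are those of \cite{He}. In them $c_0,c_1>0$ and $0\le\kappa<1/2$ are constants; the value $\kappa=1/2$ is ruled out by Assumption 1.

\vspace{1em}
\textbf{Assumption 1} \ $p>n$, and $\log p=O(n^\xi)$ with $0<\xi<1-2\kappa$.

\vspace{1em}
\textbf{Assumption 2} \ $\lambda_{\max}(\Sigma_J^{-1})\le c_0$ for every $k$-set $J$.

\vspace{1em}
\textbf{Assumption 3} \ $\omega_i\ge c_1n^{-\kappa}$ for every $i\in\cM_*$.

\vspace{1em}
They limit, in turn, the dimension, the collinearity among any $k$ covariates, and the weakness of the signal. The main theorem is the following.

\begin{theorem}\label{thm:1}
Under Assumptions 1--3, for every $c\in(0,c_1)$ there is $C>0$ such that
\[
\PP\Big(\cM_*\subset\hat\cM_{cn^{-\kappa}}\Big)
=\PP\Big(\min_{i\in\cM_*}\max_{J\in\cI_i^n}\hat\rho_J>cn^{-\kappa}\Big)\ge\whp .
\]
\end{theorem}

In \cite{He} this is asserted for one unspecified constant $c_1^*$, and the argument there produces a value below $c_1$. Here any $c_1^*\in(0,c_1)$ will do. We fix such a constant for the next assumption, which keeps the unimportant variables out.

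\vspace{1em}
\textbf{Assumption 4} \ $\omega_i<c_1^*n^{-\kappa}$ for every $i\notin\cM_*$.

\begin{theorem}\label{thm:2}
Under Assumptions 1--4, for every $c\in(c_1^*,c_1)$ there is $C>0$ such that
\[
\PP\big(|\hat\cM_{cn^{-\kappa}}|=s\big)\ge\PP\big(\hat\cM_{cn^{-\kappa}}=\cM_*\big)\ge\whp .
\]
\end{theorem}

Any such $c$ serves at once in Theorem \ref{thm:1}, in Assumption 4 and in Theorem \ref{thm:2}. This gives the constant whose existence is asserted in \cite[Theorem 3.2]{He}. That statement reuses the symbol $c_1^*$, but it cannot be read as allowing the endpoint $c=c_1^*$ for a prescribed $c_1^*$; Section 4 gives a counterexample. Ranking avoids the choice of a constant altogether.

\begin{theorem}\label{thm:3}
Under Assumptions 1--4, if $s\le n/\log n$, there is $C>0$ such that for every fixed $\gamma>0$,
\[
\PP(\cM_*\subset\cM^\gamma)\ge\whp .
\]
\end{theorem}

When the neighborhoods and the largest eigenvalue of $\Sigma$ are not too large, the dimension can be brought below $n$ without Assumption 4.

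\begin{theorem}\label{thm:4}
Let Assumptions 1--3 hold. Suppose that $\lambda_{\max}(\Sigma)\le c_2n^\tau$ and $k_n\le c_3n^{\tau^*}$, with constants $c_2,c_3>0$ and $\tau,\tau^*\ge0$ satisfying $2\kappa+\tau+\tau^*<1$. Then there is $C>0$ such that, for every $\theta\in[0,1-2\kappa-\tau-\tau^*)$ and $c_4>0$, the choice $\gamma=c_4n^{-\theta}$ gives
\[
\PP(\cM_*\subset\cM^\gamma)\ge\whp .
\]
\end{theorem}

The statement in \cite{He} is for some $\theta$ in this range. The last theorem is stated there without a separate proof.

\begin{theorem}\label{thm:5}
Under the conditions of Theorem \ref{thm:4}, let $\delta\to0$ with $\delta n^{1-2\kappa-\tau-\tau^*}\to\infty$. Then there is $C>0$ such that, in each of the versions (a), (b) and (c),
\[
\PP\big(\cM_*\subset\cM^R(\delta)\big)\ge\whp .
\]
\end{theorem}

\section{Discussion}

All five theorems are deterministic consequences of one event, that $\|\hat S-\Sigma\|_\infty$ is small. The largest savings are in Theorems \ref{thm:2} and \ref{thm:4}. The original proof of Theorem \ref{thm:1} is not long, but its passage through a marginal correlation loses a factor $\sqrt{c_0k}$ in the threshold. It also rests on the inequality $\hat\rho_J\ge\max_{j\in J}|\hat S_{0j}|$, which presupposes that $\hat S_J$ is positive definite, a point not checked there. Our proof omits the passage and obtains positive definiteness from the same estimate that gives the theorem. Moreover, Lemma A is nonasymptotic. Hence the conclusions of Theorems \ref{thm:1}--\ref{thm:4} still hold with probability tending to one when $k$ grows, provided $k^2\log p=o(n^{1-2\kappa})$.

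We close by showing that the endpoint $c=c_1^*$ must be excluded from Theorem \ref{thm:2}. The example is not used in the proofs. Take $k=1$, $\kappa=0$, $c_1=1/2$, $p=n+1$ and any $c_1^*\in(0,1/2)$, and put $r_n=c_1^*-1/n$. With independent standard normal variables $G_0,\ldots,G_p$, let
\[
X_j=G_j\quad(j\ne2),\qquad X_2=2r_nG_1+\sqrt{1-4r_n^2}\,G_2,\qquad Y=\tfrac12X_1+\tfrac{\sqrt3}{2}G_0 .
\]
For large $n$ we have $\cM_*=\{1\}$, $\omega_1=1/2$, $\omega_2=r_n$ and $\omega_j=0$ for $j>2$, so Assumptions 1--4 hold. If the correlation of $(Y,X_2)$ were exactly $c_1^*$, the central limit theorem for nondegenerate U-statistics \cite{Hoeffding48} would give $\PP(\hat S_{02}>c_1^*)\to1/2$. The Kullback--Leibler divergence between bivariate normal samples of size $n$ with correlations $c_1^*$ and $r_n$ is $O(1/n)$. By Pinsker's inequality the limit is therefore also $1/2$ under $r_n$. Thus $\limsup_n\PP(\hat\cM_{c_1^*}=\cM_*)\le1/2$.

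\section*{Appendix: Proof of Main Theorems}

Every proof rests on the following lemma. Let $\cE(t)$ be the event that, for every $k$-set $J$, the matrix $\hat S_J$ is positive definite and $|\hat\rho_J-\rho_J|\le t$.

\begin{lemmaA}
Under Assumption 2, for $n\ge2$ and $0<t\le1$,
\[
\PP\big(\cE(t)\big)\ge1-d^2\exp\Big(-\frac{(n-1)t^2}{(3\pi c_0k)^2}\Big).
\]
\end{lemmaA}

\begin{proof}
Put $\eta=t/(3c_0k)$. The sine is $1$-Lipschitz, so (\ref{eq:classical}) with $x=2\eta/\pi$ and a union bound over the $\binom d2$ pairs show that $\|\hat S-\Sigma\|_\infty\le\eta$ with at least the stated probability. Assume that this inequality holds.

Fix $J$, take any $b$ with $b^\top\Sigma_Jb=1$, and write
\[
u=\sigma_J^\top b,\qquad \hat u=\hat\sigma_J^\top b,\qquad v=b^\top\hat S_Jb .
\]
Assumption 2 gives $|b|_1^2\le k|b|_2^2\le c_0k$, and $c_0\ge1$ because $\Sigma_J$ has unit diagonal. Hence
\[
|\hat u-u|\le\eta|b|_1\le t/3,\qquad |v-1|\le\eta|b|_1^2\le t/3 .
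\]
In particular $v\ge2/3$ for all such $b$, so $\hat S_J$ is positive definite. Since $u$ is a correlation, $|u|\le1$. Using also $|\sqrt v-1|\le|v-1|$, we get
\begin{equation}\label{eq:ratio}
\Big|\frac{\hat u}{\sqrt v}-u\Big|\le\frac{|\hat u-u|+|u|\,|1-\sqrt v|}{\sqrt v}\le\frac{2t/3}{\sqrt{2/3}}\le t .
\end{equation}
The ratio in (\ref{eq:max}) is unchanged by positive rescaling of $b$, so the maxima of $\hat u/\sqrt v$ and of $u$ over these $b$ are $\hat\rho_J$ and $\rho_J$. Therefore $|\hat\rho_J-\rho_J|\le t$.
\end{proof}

From now on $t=an^{-\kappa}$, where the constant $a\in(0,1]$ is chosen in each proof. Assumption 1 gives $\log d=o(n^{1-2\kappa})$, so for some $C>0$ depending only on $a$, $c_0$ and $k$,
\[
\PP\big(\cE(t)\big)\ge\whp .
\]
It thus suffices to verify each conclusion on $\cE(t)$, for all $n$ beyond a nonrandom bound. On this event $|\hat\omega_i-\omega_i|\le t$ for every $i$.

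\section*{Proof of Theorem \ref{thm:1}}
\begin{proof}
Choose $a<c_1-c$. For $i\in\cM_*$, Assumption 3 gives $\hat\omega_i\ge(c_1-a)n^{-\kappa}>cn^{-\kappa}$.
\end{proof}

\section*{Proof of Theorems \ref{thm:2} and \ref{thm:3}}
\begin{proof}
Fix $c\in(c_1^*,c_1)$ and choose $a<\min(c_1-c,\,c-c_1^*)$. As above, $\hat\omega_i>cn^{-\kappa}$ for $i\in\cM_*$. For $i\notin\cM_*$, Assumption 4 gives $\hat\omega_i<(c_1^*+a)n^{-\kappa}<cn^{-\kappa}$. This proves Theorem \ref{thm:2}. It also shows that the members of $\cM_*$ hold the $s$ highest scores. Theorem \ref{thm:3} follows, since $s\le n/\log n\le\lfloor\gamma n\rfloor$ for large $n$.
\end{proof}

\section*{Proof of Theorem \ref{thm:4}}
\begin{proof}
Choose $a\le c_1/3$ and let $T=\{i:\hat\omega_i\ge2t\}$. By Assumption 3, $\cM_*\subset T$. For each $i\in T$ pick a set $J_i$ that attains $\hat\omega_i$, so that $\rho_{J_i}\ge t$. A given index belongs to $J_i$ for at most $2k_n+1$ values of $i$. By Assumption 2,
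\begin{equation}\label{eq:count}
|T|\,t^2\le\sum_{i\in T}\rho_{J_i}^2\le c_0\sum_{i\in T}\sum_{j\in J_i}\Sigma_{0j}^2
\le c_0(2k_n+1)(\Sigma^2)_{00}\le c_0(2k_n+1)\lambda_{\max}(\Sigma).
\end{equation}
The last step holds because $\lambda_{\max}(\Sigma)\Sigma-\Sigma^2$ is positive semidefinite and $\Sigma_{00}=1$. Hence
\[
|T|\le c_0c_2(2c_3+1)a^{-2}\,n^{2\kappa+\tau+\tau^*},
\]
which is at most $\lfloor c_4n^{1-\theta}\rfloor=\lfloor\gamma n\rfloor$ for large $n$. Every member of $T$ has a strictly higher score than every nonmember, so $\cM_*\subset T\subset\cM^\gamma$.
\end{proof}

\section*{Proof of Theorem \ref{thm:5}}
\begin{proof}
When scores are recomputed, an important variable could lose the neighbors that gave it a high score. We therefore find a set $W\supset\cM_*$ whose members obtain high scores from one another.

Choose $a\le c_1/(3\sqrt{c_0k})$, and call $j\in\{1,\ldots,p\}$ \emph{strong} if $|\Sigma_{0j}|\ge3t$. Let $W$ be the union of all blocks of $k_n+1$ consecutive indices in $\{1,\ldots,p\}$ that contain a strong index. If $i\in\cM_*$, Assumptions 2 and 3 give a set $J\in\cI_i^n$ with $c_1^2n^{-2\kappa}\le c_0\sum_{j\in J}\Sigma_{0j}^2$. This set contains a strong index, which lies within distance $k_n$ of $i$. Thus $\cM_*\subset W$.

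Suppose that all of $W$ is present at the start of a round, as it is in the first round. For $i\in W$, take one of the above blocks that contains $i$. Inside it choose a $k$-set $J$ containing both $i$ and a strong index $j$. This is possible because $k\le k_n+1$, and because for $k=1$ the block is a single strong index. Then $J\subset W$ and $J\in\cI_i^n$. Renumbering does not increase distances, so $J$ enters the score of $i$ in all three versions. Taking $b$ to be a signed coordinate vector in (\ref{eq:max}) gives $\rho_J\ge|\Sigma_{0j}|\ge3t$, and so $\hat\rho_J\ge2t$. Hence $W$ lies in the set $T$ of survivors whose current score is at least $2t$.

In every version, a given index is used in the scores of at most $2k_n+1$ survivors. Since $\cE(t)$ covers all $k$-sets, (\ref{eq:count}) applies to this $T$. It gives $|T|=O(n^{2\kappa+\tau+\tau^*})=o(\delta n)$, with the same bound in every round. Each round keeps at least $\lfloor\delta n\rfloor$ variables, because $\delta^{R-1}p\ge n$. For large $n$ the round therefore keeps all of $T$, and with it $W$. By induction, $\cM_*\subset W\subset\cM^R(\delta)$.
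\end{proof}

\end{document}
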